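# A sharp dimension threshold for the uniform central limit theorem in the nonbinary MDR method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MDR method for a nonbinary response scores a collection of discrete factors by the least mean absolute error of a forecast. We study estimation of this error, divided by the number $k$ of response values, from $N$ i.i.d. observations. The number $d$ of factor combinations tends to infinity, and every conditional probability of the response is at least $a/k$ for a fixed $a\in(0,1/2]$. Put $h=\min\{k,N^{1/4}\}$. For a constant penalty function, an estimator satisfying the central limit theorem at rate $\sqrt N$ uniformly over these laws exists if and only if $d=o(h^2\log h)$. For $K$-fold cross-validation with fixed $K$ and a free choice of prediction algorithm, the criterion is $d=o(h^2)$. The first criterion also holds for the inverse probability penalty, under analogous restrictions on the law and for $k=o(N/\log N)$. For the constant penalty and $d\log d=o(N)$, the minimax risk has order $N^{-1/2}+\rho/k+\rho^2$, where $\rho^2=d/(N\log d)$. When the last term dominates and all combinations have probability at least $1/N$, the risk is asymptotic to $\pi^2\rho^2/(32a)$.

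*Keywords:* nonbinary response variable, error function, cross-validation, uniform central limit theorem, minimax lower bound, Favard constant.

## 1. Introduction

In medical and genetic studies the state of a patient is often recorded on an ordered scale, and one asks how well it can be predicted from a collection of discrete factors. If each of $r$ factors takes $s+1$ values, the collection divides the population into $d=(s+1)^r$ cells. Since $d$ grows quickly with $r$, it matters how large a collection can be before normal confidence intervals for the prediction error become impossible.

Multifactor dimensionality reduction (MDR) originates in [14]. Bulinski and Rakitko [5] treated a response $Y$ with $k=2m+1$ values and measured the quality of a forecast $f(X)$ by $Err(f)=\mathsf E|Y-f(X)|\psi(Y)$, where $\psi$ is a penalty function. They proved a central limit theorem (CLT) for a regularized cross-validation estimate of the least error. The binary case is treated in [3], and further developments are in [4,6]. The CLT of [5] concerns one fixed law, so $d$ and $k$ are fixed too. We determine how far it can be extended to growing $d$, uniformly in the law.

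The obstacle is that the least error is not differentiable at laws for which two forecasts tie. Hirano and Porter [9] showed that such functionals have no regular estimators. For the related problem of optimal policy values, [12,17] obtain asymptotic normality at a fixed law, allowing exact ties but restricting near ties. For a binary response the least error is essentially an $L_1$ distance. Following Valiant and Valiant [16], Jiao, Han and Weissman [10] showed that this distance has minimax estimation error of order $\rho=(d/(N\log d))^{1/2}$ when $N\gtrsim d/\log d$ and $\log N\lesssim\log d$. As $\rho\gg N^{-1/2}$, these results leave no room for a uniform CLT.

We show that a finer response scale makes room for one, and we find exactly how much. Suppose that $d\to\infty$, the penalty is constant, and $\mathsf P(Y=y\mid X=x)\ge a/k$ for a fixed $a\in(0,1/2]$. Ties and near ties may still occur in every cell. Let $h=\min\{k,N^{1/4}\}$. Then the least error, divided by $k$, has an estimator obeying a uniform CLT at rate $\sqrt N$ if and only if
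$$d=o(h^2\log h).$$
Thus, as long as $k\le N^{1/4}$, doubling the number of response values roughly quadruples the admissible number of cells. Further refinement brings no gain. Cross-validation with a fixed number of folds reaches $d=o(h^2)$, and no prediction algorithm takes it further. For $d\log d=o(N)$ we also find that the minimax risk has order $N^{-1/2}+\rho/k+\rho^2$. Applying the binary result to each cut of the scale would give only $\rho$.

Our methods have the following sources. Unbiased estimation of an approximating function, and lower bounds from two nearly indistinguishable mixtures, come from Lepski, Nemirovski and Spokoiny [11] and Cai and Low [7]. The factorization of $|\mu_1-\mu_2|$ through square roots is used in [10]. The approximating function in Lemma 1 is classical. The present problem requires bias and variance bounds that can be summed over all cuts of the scale. It also requires laws for which the contributions of many cuts to the lower bound add up.

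Section 2 introduces the model and two lemmas. In Section 3 we construct the estimator (Theorem 1), and in Section 4 the least favourable laws (Theorem 2). Section 5 contains the criteria for arbitrary estimators (Theorem 3) and for cross-validation (Theorem 4). It also treats the penalty $\psi(y)=1/\mathsf P(Y=y)$ favoured in [5]. Section 6 gives the order of the minimax risk and, in one regime, its exact constant (Theorem 5).

## 2. Notation and auxiliary results

Let $Y$ take values in $\mathbb Y=\{-m,\dots,m\}$, and put $k=2m+1\ge3$. Let $X$ be the vector of the chosen factors, with values in a set $\mathbb X$ of $d$ cells. Any integer $d$ is allowed. Other observed factors play no role: our estimators ignore them, and in the lower bounds they can be taken constant. The observations $(X^j,Y^j)$ are i.i.d. with law $P$, and $p_x=P(X=x)$.

Throughout, $N\to\infty$, $d=d_N\to\infty$, and $k=k_N$ is arbitrary. We write
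$$h=\min\{k,N^{1/4}\},\qquad \rho=\sqrt{\frac d{N\log d}} .$$
Fix $a\in(0,1/2]$ and let $\mathcal P$ be the class of laws with
$$P(X=x,Y=y)\ge ap_x/k,\qquad x\in\mathbb X,\ y\in\mathbb Y. \tag{1}$$
Let $\mathcal P^\circ$ be the subclass in which all $p_x\ge1/N$. Positive constants $c,C$ may depend on $a$ and on the fixed parameters $\gamma,b,K$ below, but not on $N,d,k,P$.

For $\psi\equiv1$, the normalized least error is
$$\theta(P)=k^{-1}\min_{f:\mathbb X\to\mathbb Y}\mathsf E|Y-f(X)| .$$
For $\psi(y)=1/P(Y=y)$ we put $\theta^*(P)=k^{-2}\min_fErr(f)$. Then $\theta^*(P)=\theta(P^*)$, where $P^*(x,y)=P(X=x\mid Y=y)/k$. The corresponding class is
$$\mathcal P^*=\{P:\ P^*\in\mathcal P,\ P(Y=y)\ge a/k\text{ for all }y\}.$$

We say that estimators $\widehat\theta_N$, based on $N$ observations and possibly randomized, satisfy the *uniform CLT* on $\mathcal P$ if there are positive numbers $\sigma_N(P)$, bounded in $N$ and $P$, such that
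$$\sup_{P\in\mathcal P}\sup_{t\in\mathbb R}\Big|\mathsf P\big(\sqrt N(\widehat\theta_N-\theta(P))\le t\sigma_N(P)\big)-\Phi(t)\Big|\to0 . \tag{2}$$
Here $\Phi$ is the standard normal distribution function. The definition for $\theta^*$ on $\mathcal P^*$ is the same.

Call $y\in\mathbb Y'=\mathbb Y\setminus\{-m\}$ a *cut*. Put $\chi_y(z)=1$ for $z<y$ and $\chi_y(z)=-1$ otherwise. As in [5], let
$$L_y(x)=P(X=x,Y<y)-P(X=x,Y\ge y).$$
This is nondecreasing in $y$. Hence there is a unique forecast $f_P$ with $\chi_y(f_P(x))=\operatorname{sgn}L_y(x)$ for all cuts, where $\operatorname{sgn}0=1$. The identity
$$|z-z'|=m-\frac12\sum_{y\in\mathbb Y'}\chi_y(z)\chi_y(z'),\qquad z,z'\in\mathbb Y, \tag{3}$$
shows that $f_P$ is optimal and that
$$\theta(P)=\frac mk-\frac1{2k}\sum_x\sum_{y\in\mathbb Y'}|L_y(x)|, \tag{4}$$
$$\mathcal E(f):=\frac{\mathsf E|Y-f(X)|}k-\theta(P)=\frac1k\sum_x\sum_{y\in\mathbb Y'}|L_y(x)|\,\mathbb I\{\chi_y(f(x))\ne\operatorname{sgn}L_y(x)\}. \tag{5}$$
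By (1), consecutive cuts satisfy
$$L_{y+1}(x)-L_y(x)\ge2ap_x/k. \tag{6}$$

Set
$$\ell_j=|Y^j-f_P(X^j)|/k,\qquad \bar\ell_N=N^{-1}\sum_{j\le N}\ell_j,\qquad \sigma^2(P)=\operatorname{var}\ell_1 .$$
If $U$ is uniform on $\mathbb Y$ and $z\in\mathbb Y$, the integer variable $|U-z|$ has atoms of size at most $2/k\le2/3$. Its variance is therefore at least $ck^2$. By (1), each conditional law of $Y$ dominates $a$ times the law of $U$, so $\sigma^2(P)\ge c$. Since $0\le\ell_j\le1$, the Berry–Esseen theorem shows that (2) holds with $\sigma_N(P)=\sigma(P)$ whenever
$$\sup_{P\in\mathcal P}\mathsf E|\widehat\theta_N-\bar\ell_N|=o(N^{-1/2}). \tag{7}$$

Write $\operatorname{tv}(\phi)$ for the total variation of a function $\phi$ on $\mathbb R$. If $\phi\ge0$ and the points $v_j$ are at least $\delta>0$ apart, then
$$\sum_j\phi(v_j)\le\delta^{-1}\int\phi+\operatorname{tv}(\phi). \tag{8}$$
To see this, compare $\phi(v_j)$ with the mean of $\phi$ on $[v_j,v_j+\delta]$.

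Let $\mathcal F\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$. The Fourier series of $\operatorname{sgn}\cos t$ converges boundedly. So if $\phi$ is even and integrable, with $\mathcal F\phi(l)=-A/l^2$ at all odd integers $l$, then
$$\int\phi(t)\operatorname{sgn}\cos t\,dt=-\frac{4A}\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^3}=-\frac{\pi^2}8A. \tag{9}$$

The function in the next lemma goes back to Bernstein; see [8], and [1] for the general theory. We include a proof because we need a bound off the real line.

**Lemma 1.** *There is an even entire function $g$, real on $\mathbb R$, such that $\Delta(z)=z-g(z)$ satisfies*
$$|\Delta(z)|\le\frac{Ce^{|\operatorname{Im}z|}}{1+|z|^2},\qquad\operatorname{Re}z\ge0. \tag{10}$$
*On the real line put $\Delta(t)=|t|-g(t)$. Then $\operatorname{tv}(\Delta)<\infty$ and $\int|\Delta|=\pi^2/4$.*

**Proof.** For $\operatorname{Re}z>0$ let
$$I(z)=\frac1\pi\int_{\mathbb R}\frac{t^2\,dt}{(t^2+z^2)\cosh t}=\frac1\pi\int_{\mathbb R}\frac{t\,dt}{(t-iz)\cosh t}.$$
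Moving the last integral to the line $\operatorname{Im}t=-1$ continues $I$ to $\operatorname{Re}z>-1$. For $|\operatorname{Re}z|<1$, the substitution $t\mapsto-t$ turns $I(-z)$ into the integral of the same integrand over $\operatorname{Im}t=1$. The residue at $t=iz$ gives $I(z)-I(-z)=-2z/\cos z$. Thus $g(z)=z+I(z)\cos z$ is even in this strip and extends to an even entire function.

For $\operatorname{Im}t=-1$ and $\operatorname{Re}z\ge0$ we have $|t-iz|\ge1$, and hence $|z|\le(1+|t|)|t-iz|$. Also
$$\frac1{t-iz}=-\frac1{iz}+\frac t{iz(t-iz)},\qquad\int_{\operatorname{Im}t=-1}\frac{t\,dt}{\cosh t}=0 .$$
Therefore $|I(z)|\le C\min\{1,|z|^{-2}\}$, which proves (10). Cauchy's estimate gives $|\Delta'(t)|\le Ct^{-2}$ for $|t|\ge1$, so $\operatorname{tv}(\Delta)<\infty$.

By the Paley–Wiener–Schwartz theorem, the distribution $\mathcal Fg$ is supported in $[-1,1]$. Since $\Delta''=2\delta_0-g''$ and $\mathcal F\Delta$ is continuous, $\mathcal F\Delta(\omega)=-2/\omega^2$ for $|\omega|\ge1$. Finally, $I>0$ on $(0,\infty)$, so $|\Delta(t)|=-\Delta(t)\operatorname{sgn}\cos t$. Now apply (9). □

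**Lemma 2.** *Let $G$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$, with at most exponential growth. Define*
$$\widehat G(n_1,n_2)=\partial_1^{n_1}\partial_2^{n_2}\big(e^{z_1+z_2}G(z_1,z_2)\big)\big|_{z_1=z_2=0}.$$
*Let $M_1,M_2$ be independent Poisson variables with means $\mu_1,\mu_2$. Then $\mathsf E\widehat G(M_1,M_2)=G(\mu_1,\mu_2)$ and*
$$\mathsf E\widehat G(M_1,M_2)^2\le\mathsf E\big|G(\mu_1+\sqrt{\mu_1}Z_1,\ \mu_2+\sqrt{\mu_2}Z_2)\big|^2, \tag{11}$$
*where $Z_1,Z_2$ are independent complex variables with density $\pi^{-1}e^{-|z|^2}$.*

**Proof.** The first assertion is Taylor's formula for $e^{z_1+z_2}G$. The second is a form of Parseval's identity for Charlier polynomials. In one variable, $G(z)=e^{tz}$ has $\widehat G(n)=(1+t)^n$. With $\zeta=\mu_1+\sqrt{\mu_1}Z_1$,
$$\mathsf E(1+t)^{M_1}(1+t')^{M_1}=e^{\mu_1(t+t'+tt')}=\mathsf Ee^{t\zeta+t'\bar\zeta}.$$
Comparing coefficients and using independence gives equality in (11) for polynomials.

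For general $G$, Cauchy's inequalities give a common exponential bound for its Taylor polynomials $G_n$. Moreover, $\widehat G_n\to\widehat G$ pointwise. Apply Fatou's lemma on the left of (11) and dominated convergence on the right. □

## 3. Estimates of the error function with reduced bias

Fix $\gamma\in(0,1/2]$ and put $T^2=2(1-\gamma)\log d$ and $T'=\gamma T$. We take $d$ so large that $T'\ge1$. Write $g_T(z)=g(Tz)/T$ and $\Delta_T(z)=\Delta(Tz)/T$, and set
$$\Gamma(v,w)=g_T(v)g_{T'}(w)+g_{T'}(v)g_T(w)-g_{T'}(v)g_{T'}(w).$$
This function is symmetric and even in each argument. Hence $\Gamma(\xi_1-\xi_2,\xi_1+\xi_2)$ is even in $\xi_1$ and in $\xi_2$. The relation
$$G(\xi_1^2,\xi_2^2)=\Gamma(\xi_1-\xi_2,\xi_1+\xi_2)$$
therefore defines a symmetric entire function $G$, to which Lemma 2 applies.

**Lemma 3.** *Let $M_1,M_2$ be as in Lemma 2, and put $\lambda=\mu_1+\mu_2$ and $v=\sqrt{\mu_1}-\sqrt{\mu_2}$. Then*
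$$\Big||\mu_1-\mu_2|-G(\mu_1,\mu_2)-\sqrt{2\lambda}\,\Delta_T(v)\Big|\le\frac C{T^2(1+T\sqrt\lambda)}, \tag{12}$$
$$\big\|\widehat G(M_1,M_2)-(M_1-M_2)\operatorname{sgn}v\big\|_{L_2}\le Cd^{1/2-\gamma/6}\,\frac{1+\sqrt\lambda}{1+v^2}. \tag{13}$$

**Proof.** By symmetry assume $v\ge0$. Put $w=\sqrt{\mu_1}+\sqrt{\mu_2}$. Then $vw=\mu_1-\mu_2$, $v^2+w^2=2\lambda$ and $v\le\sqrt\lambda\le w$. For any arguments in the closed right half-plane,
$$vw-\Gamma(v,w)=w\Delta_T(v)+v\Delta_T(w)-\Delta_T(v)\Delta_{T'}(w)-\Delta_{T'}(v)\Delta_T(w)+\Delta_{T'}(v)\Delta_{T'}(w). \tag{14}$$
By (10), each of the last four terms is bounded in modulus by the right side of (12). So is $(\sqrt{2\lambda}-w)\Delta_T(v)$, because $0\le\sqrt{2\lambda}-w\le\min\{v,v^2/\sqrt\lambda\}$ for $\lambda>0$. This proves (12).

For (13) we apply (11) to $G(z_1,z_2)-z_1+z_2$. Let $\xi_j$ be a square root of $\mu_j+\sqrt{\mu_j}Z_j$ with $\operatorname{Re}\xi_j\ge0$. We have $|\xi_j+\sqrt{\mu_j}|\ge\sqrt{\mu_j}$ and
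$$\mu_j|Z_j|^2=|\xi_j^2-\mu_j|^2=(|\xi_j|^2-\mu_j)^2+4\mu_j(\operatorname{Im}\xi_j)^2 .$$
Thus $|\xi_j-\sqrt{\mu_j}|\le|Z_j|$ and $|\operatorname{Im}\xi_j|\le|Z_j|/2$. Both bounds are trivial if $\mu_j=0$.

Put $\tilde v=\xi_1-\xi_2$, $\tilde w=\xi_1+\xi_2$ and $Z=(|Z_1|^2+|Z_2|^2)^{1/2}$. Then $\operatorname{Re}\tilde w\ge0$ and
$$|\tilde v-v|\le2Z,\qquad|\tilde w-w|\le2Z,\qquad(\operatorname{Im}\tilde v)^2+(\operatorname{Im}\tilde w)^2\le Z^2/2 .$$
In particular, $(1+|\tilde v|^2)^{-1}\le C(1+Z)^2(1+v^2)^{-1}$, and likewise for $\tilde w$ and $w$.

Use (14) at $(\tilde v,\tilde w)$ if $\operatorname{Re}\tilde v\ge0$, and at $(-\tilde v,\tilde w)$ otherwise. The second case produces an extra term of modulus $2|\tilde v\tilde w|$, but it occurs only when $v\le2Z$. By the Cauchy–Schwarz inequality, the exponential factor that (10) gives for each term of (14) is at most $e^{\Lambda Z}$, where
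$$\Lambda^2=(T^2+T'^2)/2\le(1-\gamma/2)\log d .$$
Using $v\le w$, we obtain in both cases
$$|\Gamma(\tilde v,\tilde w)-\tilde v\tilde w|\le C(1+Z)^4e^{\Lambda Z}\,\frac{1+w}{1+v^2}.$$
The density of $Z$ is $2z^3e^{-z^2}$, so
$$\mathsf E(1+Z)^8e^{2\Lambda Z}\le C(1+\Lambda)^{11}e^{\Lambda^2}\le Cd^{1-\gamma/3}.$$
This gives (13). □

Let $N'=N-N^{2/3}$. Extend the observations to an infinite i.i.d. sequence, and let $M$ be an independent Poisson variable with mean $N'$. Among the first $M$ observations, let $M_1(x,y)$ count those with $X^j=x$, $Y^j<y$, and let $M_2(x,y)$ count those with $X^j=x$, $Y^j\ge y$. Define
$$\widetilde\theta=\frac mk-\frac1{2kN'}\sum_x\sum_{y\in\mathbb Y'}\widehat G\big(M_1(x,y),M_2(x,y)\big)-\frac d{4aN'T^2}\int\Delta ,$$
$$\widehat\theta_N=\mathsf E\big[\widetilde\theta\,\mathbb I\{M\le N\}\ \big|\ (X^j,Y^j),\,j\ge1\big]. \tag{15}$$
The statistic (15) is a function of the first $N$ observations only.

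**Theorem 1.** *For all large $N$, the estimator (15) satisfies*
$$\sup_{P\in\mathcal P}\mathsf E|\widehat\theta_N-\bar\ell_N|\le C\big(\rho^2+\rho/k+N^{-2/3}\big),$$
$$\sup_{P\in\mathcal P^\circ}\mathsf E|\widehat\theta_N-\bar\ell_N|\le\Big(\frac{\pi^2}{32a(1-\gamma)}+o(1)\Big)\rho^2+C\big(\rho/k+N^{-2/3}\big).$$

**Proof.** By (3), the variable
$$\widetilde\ell=\frac mk-\frac1{2kN'}\sum_x\sum_{y\in\mathbb Y'}\big(M_1(x,y)-M_2(x,y)\big)\operatorname{sgn}L_y(x)=\frac mk+\frac1{N'}\sum_{j\le M}\Big(\ell_j-\frac mk\Big)$$
has mean $\theta=\theta(P)$. We first bound the mean and the variance of $\widetilde\theta-\widetilde\ell$.

Fix a cell $x$. At every cut $y$, the two counts are independent Poisson variables with $\mu_1+\mu_2=\lambda_x:=N'p_x$ and $\mu_1-\mu_2=N'L_y(x)$. Let $v_y=\sqrt{\mu_1}-\sqrt{\mu_2}$, so that $N'L_y(x)=v_y(2\lambda_x-v_y^2)^{1/2}$. The derivative of $v(2\lambda_x-v^2)^{1/2}$ lies in $[0,\sqrt{2\lambda_x}]$ for $|v|\le\sqrt{\lambda_x}$. By (6), the points $v_y$ are therefore at least $a\sqrt{2\lambda_x}/k$ apart.

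Apply (8) to the positive and negative parts $\Delta_T^\pm$. Their integrals are $T^{-2}\int\Delta^\pm$ and their variations are at most $C/T$. Thus
$$-\frac{\int\Delta^-}{aT^2}-\frac{C\sqrt{\lambda_x}}{kT}\le\frac{\sqrt{2\lambda_x}}k\sum_y\Delta_T(v_y)\le\frac{\int\Delta^+}{aT^2}+\frac{C\sqrt{\lambda_x}}{kT}.$$
This also holds when $\lambda_x=0$. The midpoint of the interval is $\int\Delta/(2aT^2)$, which the last term of $\widetilde\theta$ removes. From (4), (12), Lemma 1 and $\sum_x\sqrt{\lambda_x}\le\sqrt{dN'}$ we get
$$|\mathsf E\widetilde\theta-\theta|\le\frac{\pi^2d}{16aN'T^2}+\frac{C\rho}k+\frac{C\rho^2}d\sum_x\frac1{1+T\sqrt{\lambda_x}}. \tag{16}$$
The last term is $O(\rho^2)$ on $\mathcal P$ and $o(\rho^2)$ on $\mathcal P^\circ$.

Another application of (8) gives
$$\frac1k\sum_y\frac{1+\sqrt{\lambda_x}}{1+v_y^2}\le C\Big(1+\frac{\sqrt{\lambda_x}}k\Big).$$
Use (13) and Minkowski's inequality within each cell, and independence between cells. This yields
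$$\operatorname{var}(\widetilde\theta-\widetilde\ell)\le\frac{Cd^{1-\gamma/3}}{N^2}\Big(d+\frac N{k^2}\Big)=o\big(\rho^4+\rho^2/k^2\big). \tag{17}$$

The operation in (15) does not increase the $L_1$ norm of $\widetilde\theta-\widetilde\ell$. Applied to $\widetilde\ell$, it gives
$$\frac mk\mathsf P(M\le N)+\sum_{j\le N}c_j\Big(\ell_j-\frac mk\Big),\qquad c_j=\frac{\mathsf P(j\le M\le N)}{N'}. \tag{18}$$
We have $\sum_jc_j=\mathsf P(M<N)$ and $\mathsf P(|M-N'|\ge N^{2/3})\le2e^{-cN^{1/3}}$. Hence (18) equals $\theta+\sum_jc_j(\ell_j-\theta)+O(e^{-cN^{1/3}})$.

Moreover, $c_j=N^{-1}+O(N^{-4/3})$ for $j\le N-2N^{2/3}$, and $c_j=O(N^{-1})$ for all $j$. So $\sum_j(c_j-N^{-1})^2=O(N^{-4/3})$, and (18) is within $O(N^{-2/3})$ of $\bar\ell_N$ in $L_1$. Together with (16) and (17), this proves both assertions. □

## 4. Indistinguishable laws with different errors

**Theorem 2.** *Let $d\to\infty$ and $d\log d=o(N)$. For all large $N$ there are two prior distributions on $\mathcal P^\circ\cap\mathcal P^*$, indexed by $i=0,1$, and numbers $\theta_0,\theta_1$ with the following properties.*

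1. *The total variation distance between the two mixture laws of $N$ observations tends to zero.*
2. *Under prior $i$, both $\mathsf E|\theta(P)-\theta_i|$ and $\mathsf E|\theta^*(P)-\theta_i|$ are $o(N^{-1/2})$.*
3. *$|\theta_1-\theta_0|\ge c(\rho/k+\rho^2)$, where $c>0$ depends only on $a$.*

*If $k\rho\to\infty$, then for any fixed $c'<\pi^2/(16a)$ the priors can be chosen so that properties 1 and 2 hold and $|\theta_1-\theta_0|\ge c'\rho^2$ for all large $N$.*

**Proof.** Fix $\gamma\in(0,1/100]$ and $b\ge2$. In this proof put
$$a'=\frac a{(1-2\gamma)^2},\quad\eta=\frac1{4b},\quad N''=N+N^{2/3},\quad\lambda=\frac{\eta N''}{d-1},\quad T^2=\frac{\log d}{1-8\gamma},\quad\tau=T\sqrt\lambda .$$
Then
$$\lambda/\log d\to\infty,\qquad\eta/\tau^2\sim(1-8\gamma)\rho^2. \tag{19}$$

*Step 1: the laws.* Let $\varrho$ be a probability density on $[-1,1]$ with values in $[1/(2b),1/(2a')]$. This interval contains $[1/4,3/4]$. The density will be chosen in Step 4. Define $u_y$, $-m\le y\le m+1$, by $\int_{-1}^{u_y}\varrho=(y+m)/k$.

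Put $\varphi(u)=\min\{1,(1-|u|)/(1-\gamma)\}$. For $|t|\le\gamma\tau$ set
$$u_y(t)=u_y+\frac t\tau\varphi(u_y),\qquad q_t(y)=\frac{u_{y+1}(t)-u_y(t)}2=q_0(y)\Big(1+\frac{t\zeta_y}\tau\Big).$$
Here $\zeta_y$ is a difference quotient of $\varphi$. Consequently
$$|\zeta_y|\le\frac1{1-\gamma},\qquad\sum_yq_0(y)\zeta_y=0,\qquad\frac{a'}k\le q_0(y)\le\frac bk .$$
Thus $q_t$ is a probability distribution on $\mathbb Y$, and $q_t(y)\ge(1-2\gamma)a'/k$.

Single out one cell $x_0$. Give each other cell $x$ probability $\eta/(d-1)$ and conditional law $q_{t_x}$. Put
$$P(X=x_0,Y=y)=1/k-\eta q_0(y)\ge3/(4k).$$
The resulting law belongs to $\mathcal P^\circ$ for large $N$.

If $\bar t$ is the average of the $t_x$, then $|kP(Y=y)-1|\le|\bar t|/\tau\le\gamma$. Passing to $P^*$ therefore multiplies each conditional probability by at least $(1-\gamma)/(1+\gamma)\ge1-2\gamma$. Hence $P\in\mathcal P^*$. Also
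$$|\theta^*(P)-\theta(P)|\le\sum_{x,y}|P^*(x,y)-P(x,y)|\le|\bar t|/\tau. \tag{20}$$
By (4),
$$\theta(P)=\mathrm{const}-\frac\eta{2k(d-1)}\sum_{x\ne x_0}\sum_{y\in\mathbb Y'}|u_y(t_x)|. \tag{21}$$

*Step 2: the priors.* Choose an even Schwartz probability density $\kappa$ whose Fourier transform is nonnegative and supported in $[-\gamma,\gamma]$. For example, $\mathcal F\kappa$ can be the normalized convolution square of an even nonnegative bump function. Define the signed measure
$$\nu=2\pi\sum_{j\in\mathbb Z}(-1)^j\kappa(\pi j)\delta_{\pi j}.$$
Poisson summation gives $|\nu|(\mathbb R)=2$ and $\mathcal F\nu(\omega)=2\sum_{l\text{ odd}}\mathcal F\kappa(\omega-l)$. In particular, $\mathcal F\nu$ vanishes near zero. So $\nu=\nu_0-\nu_1$, where $\nu_0,\nu_1$ are symmetric probability measures on the even and odd multiples of $\pi$.

Let $B$ be the largest element of $\pi(\mathbb Z+1/2)$ not exceeding $\gamma\tau$, and let $W(t)=\exp(-\gamma t^2/(2T^2))$. Put
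$$\widetilde\Pi_i(dt)=\mathbb I\{|t|\le B\}\,W(t)\big(\nu_i(dt)+T^{-5}dt\big),\qquad\Pi_i=\widetilde\Pi_i/\widetilde\Pi_i(\mathbb R).$$
We have $T^{-5}\int(1+|t|^3)W(t)\,dt=O(1/T)$. Together with dominated convergence for the discrete part, this gives $\widetilde\Pi_i(\mathbb R)\to1$ and
$$\int(1+|t|^3)\,|\Pi_i-\nu_i|(dt)\to0. \tag{22}$$

Under prior $i$, the $t_x$ are independent with law $\Pi_i$. Let $\theta_i$ be the prior mean of $\theta(P)$. The $t_x$ are centred with bounded variance, and the inner sum in (21) is Lipschitz with constant $k/\tau$. Hence $\theta(P)-\theta_i$ and $\bar t/\tau$ have second moments of order at most $1/(d\tau^2)=O(1/(N\log d))$. With (20), this proves property 2.

*Step 3: closeness of the mixtures.* First let the sample size be Poisson with mean $N''$. The cells are then independent, and $x_0$ has the same law under both priors. In any other cell, the counts $\mathbf n=(n_y)$ of the response values have probabilities
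$$\mathsf p_t(\mathbf n)=\mathsf p_0(\mathbf n)\prod_y(1+t\zeta_y/\tau)^{n_y}.$$
This is a polynomial in $t$. For $z=t+iu$ with $|t|\le B$, the Poisson generating function gives
$$\sum_{\mathbf n}\frac{|\mathsf p_z(\mathbf n)|^2}{\mathsf p_t(\mathbf n)}=\exp\Big(\frac{u^2}{T^2}\sum_y\frac{q_0(y)\zeta_y^2}{1+t\zeta_y/\tau}\Big)\le\exp\frac{(1+4\gamma)u^2}{T^2}. \tag{23}$$
We used $((1-\gamma)(1-2\gamma))^{-1}\le1+4\gamma$.

Let $Q_i(\mathbf n)=\int\mathsf p_t(\mathbf n)\,\widetilde\Pi_i(dt)$. By the residue theorem,
$$|Q_0(\mathbf n)-Q_1(\mathbf n)|=\Big|\oint H(z,\mathbf n)\,dz\Big|,\qquad H(z,\mathbf n)=\frac{\kappa(z)W(z)\mathsf p_z(\mathbf n)}{\sin z}.$$
The contour is the boundary of the rectangle $|t|\le B$, $|u|\le T^2$. On it, $|\sin z|\ge ce^{|u|}$ and $|\kappa(z)|\le Ce^{\gamma|u|}$. So (23) implies
$$\sum_{\mathbf n}\frac{|H(z,\mathbf n)|^2}{\mathsf p_t(\mathbf n)}\le CW(t)^2\exp\Big(-2(1-\gamma)|u|+\frac{(1+5\gamma)u^2}{T^2}\Big)\le CW(t)^2e^{-(1-7\gamma)|u|}. \tag{24}$$

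Let $D_1(\mathbf n)$ and $D_2(\mathbf n)$ be the integrals of $|H|$ over the horizontal and vertical sides respectively. Note that $Q_0(\mathbf n)\ge T^{-5}\int_{-B}^BW(t)\mathsf p_t(\mathbf n)\,dt$. The Cauchy–Schwarz inequality in $t$ and (24) therefore give
$$\sum_{\mathbf n}\frac{D_1(\mathbf n)^2}{Q_0(\mathbf n)}\le CT^5e^{-(1-7\gamma)T^2}\int W\le\frac{CT^6e^{-\gamma T^2}}d=o(1/d).$$
The Cauchy–Schwarz inequality in $\mathbf n$, together with (24) and (19), gives
$$\sum_{\mathbf n}D_2(\mathbf n)\le CT^2W(B)\le CT^2e^{-c\lambda}=o(1/d).$$
Considering which of $D_1,D_2$ is larger, we find that
$$(\sqrt{Q_0}-\sqrt{Q_1})^2\le\min\Big\{\frac{(Q_0-Q_1)^2}{Q_0},\ |Q_0-Q_1|\Big\}\le\frac{4D_1^2}{Q_0}+2D_2 .$$

Normalizing $Q_0$ and $Q_1$ increases the $l_2$ distance between their square roots by a factor of at most $2+o(1)$. Thus the squared Hellinger distance is $o(1/d)$ for one cell and $o(1)$ for all cells together. The counts are sufficient, and the Poisson sample contains at least $N$ observations with probability tending to one. Property 1 follows.

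*Step 4: separation of the errors.* Put
$$V(s)=\int|s+t|\,\nu(dt),\qquad V_N(s)=\int|s+t|\,(\Pi_0-\Pi_1)(dt).$$
Both signed measures annihilate affine functions. We may therefore replace $|s+t|$ by $|s+t|-(s+t)\operatorname{sgn}s$, which vanishes for $|t|\le|s|$ and is bounded by $2|t|$. With (22), this gives for large $N$
$$|V_N(s)-V(s)|\le\frac{o(1)}{1+s^2},\qquad|V_N(s)|+|V_N'(s)|\le\frac{C_\gamma}{1+s^2}, \tag{25}$$
the derivative being understood almost everywhere. The constant $C_\gamma$ does not depend on $b$. Also $V_N(s)=0$ for $|s|\ge\gamma\tau$.

If $|u_y|\le\gamma$, then $|u_y(t)|=|\tau u_y+t|/\tau$. Otherwise both expressions are affine in $t\in[-B,B]$. Hence (21) yields
$$|\theta_1-\theta_0|=\frac\eta{2k\tau}|\Sigma|,\qquad\Sigma=\sum_{y\in\mathbb Y'}V_N(\tau u_y). \tag{26}$$

Since $V''=2\nu$, we have $\mathcal FV(\omega)=-2\mathcal F\nu(\omega)/\omega^2$. This transform is nonpositive, vanishes near zero, and equals $-4/l^2$ at odd integers $l$. Fourier inversion and (9) give
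$$V(0)<0,\qquad\int_{\{\cos s<0\}}V=-\int_{\{\cos s\ge0\}}V=\frac{\pi^2}4. \tag{27}$$
We now use two choices of $\varrho$.

*First choice.* For $|u|\le a\gamma$, let $\varrho(u)=1/(2a')$ if $\cos\tau u<0$ and $\varrho(u)=1/(2b)$ otherwise. This part has mass at most $\gamma$. On the rest of $[-1,1]$, let $\varrho$ be the constant that makes the total mass one. That constant lies in $[1/4,3/4]$.

Each interval $[u_y,u_{y+1}]$ has mass $1/k$. Therefore (25) and (27) give
$$\Sigma=k\int V_N(\tau u)\varrho(u)\,du+O(1)=\frac k\tau\Big(\frac{\pi^2}8\Big(\frac1{a'}-\frac1b\Big)+o(1)\Big)+O(1).$$
By (19) and (26),
$$|\theta_1-\theta_0|\ge\Big(\frac{\pi^2}{16}(1-8\gamma)\Big(\frac1{a'}-\frac1b\Big)+o(1)\Big)\rho^2-\frac{C\rho}k. \tag{28}$$
Taking $\gamma$ small and $b$ large proves the last assertion of the theorem. Taking $\gamma=1/100$ and $b=2$ proves property 3 whenever $k\rho\ge A$, for a sufficiently large $A=A(a)$.

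*Second choice.* Suppose $k\rho<A$, and take $\gamma=1/100$. Let $\varrho=1/(2b)$ on $[-\gamma,\gamma]$. On each of the two remaining intervals let $\varrho$ be constant, with total mass one and $\int_{-1}^0\varrho=m/k$. Both constants lie in $[1/4,3/4]$.

Now $u_0=0$, and the points $u_y$ in $[-\gamma,\gamma]$ equal $2by/k$. By (25) and (19),
$$|\Sigma|\ge|V(0)|-o(1)-C_\gamma\Big(\frac k{b\tau}\Big)^2\ge|V(0)|-o(1)-\frac{4C_\gamma A^2}b .$$
For a sufficiently large fixed $b$, this is at least $|V(0)|/2$ for all large $N$. Then (26) gives $|\theta_1-\theta_0|\ge c\rho/k$. Since $\rho^2<A\rho/k$, property 3 holds in this case too. □

## 5. Criteria of uniform asymptotic normality

**Theorem 3.** *Let $a\in(0,1/2]$ and $d\to\infty$. Estimators of $\theta$ satisfying the uniform CLT on $\mathcal P$ exist if and only if*
$$d=o(h^2\log h). \tag{29}$$
*Under (29), the estimator (15) satisfies (2) with $\sigma_N(P)=\sigma(P)$.*

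**Proof.** The condition $\sqrt N(\rho/k+\rho^2)\to0$ means that $d/\log d=o(h^2)$. This implies $\log d=O(\log h)$ and hence (29). Conversely, (29) forces $h\to\infty$. Considering $d\le h$ and $d>h$ separately then gives $d/\log d=o(h^2)$. Sufficiency now follows from Theorem 1 and (7).

Suppose that (29) fails. Along a subsequence, $\sqrt N(\rho/k+\rho^2)$ is bounded away from zero. This remains true if $d$ is replaced by $\min\{d,\lfloor N^{2/3}\rfloor\}$, which amounts to giving the other cells probability zero. Theorem 2 then provides priors with, say, $\theta_1-\theta_0\ge4cN^{-1/2}$.

Assume (2), with $\sigma_N(P)\le\sigma_*$, and consider the event $\{\widehat\theta_N\le(\theta_0+\theta_1)/2\}$. By property 2 in Theorem 2, its probability is at least $\Phi(c/\sigma_*)-o(1)$ under mixture $0$ and at most $1/2+o(1)$ under mixture $1$. This contradicts property 1. □

**Remark 1.** For $r$ factors with $s+1$ values each, (29) reads
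$$r\log(s+1)-2\log h-\log\log h\to-\infty .$$
If $k$ is bounded, it fails for every sequence $d\to\infty$. In particular, condition (1) cannot simply be dropped. A response supported on $\{-m,0,m\}$ is a rescaled ternary response, however large $k$ is.

**Corollary 1.** *Let $d\to\infty$ and $k=o(N/\log N)$. Estimators of $\theta^*$ satisfying the uniform CLT on $\mathcal P^*$ exist if and only if (29) holds.*

**Proof.** Necessity is proved as above, since Theorem 2 covers $\theta^*$ and $\mathcal P^*$.

For sufficiency, draw $N_1=\lfloor aN/2\rfloor$ independent uniform labels from $\mathbb Y$. For each label, take the first unused observation with that response value in an infinite sequence of observations. The result is an i.i.d. sample from $P^*$.

For each $y$, the expected number of requests is at most $aN/(2k)$. The expected number of occurrences of $y$ among the first $N$ observations is at least $aN/k$. By Chernoff's bounds, the first $N$ observations suffice except with probability at most $2ke^{-cN/k}\to0$.

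Apply (15) to the new sample, and return zero on the exceptional event. Replacing $N$ by $N_1$ does not affect (29). So Theorem 3 gives the uniform CLT with $\sigma_N(P)=\sigma(P^*)\sqrt{N/N_1}$. □

We return to the constant penalty. Fix $K\ge2$ and split $\{1,\dots,N\}$ into folds $S_1,\dots,S_K$ of sizes $N/K+O(1)$. A prediction algorithm, which may depend on $N,d,k,a$, produces a forecast $\widehat f_i$ from the observations outside $S_i$. The estimate in [5, formula (14)], with penalty one and divided by $k$, is
$$\widehat\theta^{\,CV}_N=\frac1K\sum_{i=1}^K\frac1{\sharp S_i}\sum_{j\in S_i}\frac{|Y^j-\widehat f_i(X^j)|}k .$$
Conditioning on the training data of each fold shows that
$$\widehat\theta^{\,CV}_N-\theta(P)=U_N+\frac1K\sum_{i=1}^K\mathcal E(\widehat f_i),\qquad\mathsf EU_N=0,\quad\mathsf EU_N^2\le C/N. \tag{30}$$

**Theorem 4.** *Let $d\to\infty$ and fix $K\ge2$. There is a prediction algorithm for which $\widehat\theta^{\,CV}_N$ satisfies the uniform CLT on $\mathcal P$ if and only if $d=o(h^2)$. In that case empirical conditional medians can be used.*

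**Proof.** *Sufficiency.* We argue as for plug-in classifiers under a margin condition [2], with (6) in the role of that condition. Let $\widehat L_y(x)$ be the empirical version of $L_y(x)$ on a training set. Define $\widehat f$ by $\chi_y(\widehat f(x))=\operatorname{sgn}\widehat L_y(x)$, and put $D_x=\max_y|\widehat L_y(x)-L_y(x)|$.

For $p_x>0$, let $F_x$ be the conditional distribution function of $Y$. With hats denoting empirical versions,
$$D_x\le2\widehat p_x\|\widehat F_x-F_x\|_\infty+|\widehat p_x-p_x|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\mathsf P(\|\widehat F-F\|_\infty>t)\le2e^{-2nt^2}$ for $n$ i.i.d. observations. Applying it conditionally on the cell count gives $\mathsf ED_x^2\le Cp_x/N$.

The signs of $\widehat L_y(x)$ and $L_y(x)$ differ at exactly $|\widehat f(x)-f_P(x)|$ cuts. Each such cut has $|L_y(x)|\le D_x$. By (6), there are at most $1+kD_x/(ap_x)$ of them. Using (5), we obtain
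$$\mathsf E\,\mathcal E(\widehat f)\le C\Big(\frac1k\sqrt{\frac dN}+\frac dN\Big),\qquad\mathsf E\sum_xp_x\frac{|\widehat f(x)-f_P(x)|}k\le\frac1k+C\sqrt{\frac dN}. \tag{31}$$

If $d=o(h^2)$, the first bound is $o(N^{-1/2})$. The second tends to zero, because $d\to\infty$ forces $k\to\infty$. It also bounds the mean conditional variance of $(|Y-\widehat f(X)|-|Y-f_P(X)|)/k$ for a new observation. Hence $U_N=\bar\ell_N-\theta(P)+o(N^{-1/2})$ in $L_1$, uniformly on $\mathcal P$. So (7) holds.

*Necessity.* We use Assouad's argument [15]. Suppose that $d\ge ch^2$ along a subsequence. Leaving some cells empty if necessary, assume $d\le N$, and put $t=\frac14\sqrt{d/N}$.

Let $q(y)=1/(2m)$ for $y<0$ and $q(y)=1/(2m+2)$ for $y\ge0$. Let $X$ be uniform, with conditional laws $q(y)(1+\omega_xt\chi_0(y))$, where $\omega_x=\pm1$. All conditional probabilities are at least $9/(16k)$, so these laws belong to $\mathcal P$. For $y\ge0$ and $u=y/(m+1)$,
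$$d\,L_y(x)=u+\omega_xt(1-u).$$
There are at least $\max\{1,tk/4\}$ cuts with $0\le u\le t/2$. At each of them, $L_y(x)$ has sign $\omega_x$ and modulus at least $t/(4d)$.

Let $J$ be the proportion of pairs $(x,y)$, with $y$ such a cut, for which $\chi_y(\widehat f_1(x))\ne\omega_x$. By (5),
$$\mathcal E(\widehat f_1)\ge J\,\frac t4\max\Big\{\frac1k,\frac t4\Big\}\ge\frac{cJ}{\sqrt N}.$$
Two laws that differ in one sign have Hellinger affinity at least $1-t^2/d$. The total variation distance between their $N$-fold products is therefore at most $(2Nt^2/d)^{1/2}<1/2$. Averaging over independent uniform signs gives $\mathsf EJ\ge1/4$. Choose a vector of signs for which this inequality holds. For the corresponding law, (30) gives
$$\sqrt N(\widehat\theta^{\,CV}_N-\theta(P))\ge\sqrt NU_N+cJ. \tag{32}$$

Suppose that (2) holds. Along a further subsequence, the left side of (32) converges in law to a centred, possibly degenerate, normal variable. The right side is bounded in $L_2$ and has mean at least $c/4$. It therefore has a subsequential limit law with positive mean. By (32), this law is stochastically dominated by a law with mean zero, which is impossible. □

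**Remark 2.** The second bound in (31) tends to zero under (29) as well. The sample variance of $|Y^j-\widehat f_1(X^j)|/k$, $j\in S_1$, is then a uniformly consistent estimate of $\sigma^2(P)$. Combined with (15), it gives normal confidence intervals with asymptotically correct coverage, uniformly on $\mathcal P$, throughout the range (29).

**Example 1.** The regularized algorithm of [5, Section 6] does not satisfy the uniform CLT on $\mathcal P$ for any sequence $d\to\infty$. It predicts $-m$ whenever $\widehat L_{-m+1}(x)+\varepsilon_N\ge0$, where $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$.

Let $Y$ be uniform and independent of $X$, and let one cell have probability $\varepsilon_N/2$. Since $|\widehat L_y(x)|\le\widehat p_x$, all $K$ forecasts equal $-m$ in this cell with probability tending to one. On that event,
$$\mathcal E(\widehat f_i)\ge\frac{\varepsilon_Nm^2}{2k^2}\ge\frac{\varepsilon_N}{18}.$$
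By (30), $\sqrt N(\widehat\theta^{\,CV}_N-\theta(P))\to+\infty$ in probability. This does not conflict with [5, Theorem 3], where the law is fixed.

## 6. Minimax risk

For a class of laws $\mathcal Q$, put
$$R_N(\mathcal Q)=\inf_{\widehat\theta_N}\sup_{P\in\mathcal Q}\mathsf E|\widehat\theta_N-\theta(P)|.$$

**Theorem 5.** *Let $a\in(0,1/2]$, $d\to\infty$ and $d\log d=o(N)$. For $\mathcal Q=\mathcal P$ and for $\mathcal Q=\mathcal P^\circ$,*
$$R_N(\mathcal Q)\asymp\frac1{\sqrt N}+\frac1k\sqrt{\frac d{N\log d}}+\frac d{N\log d}, \tag{33}$$
*with constants depending only on $a$. If, in addition, $k\rho\to\infty$ and $\sqrt N\rho^2\to\infty$, then*
$$R_N(\mathcal P^\circ)\sim\frac{\pi^2}{32a}\,\frac d{N\log d}. \tag{34}$$

**Proof.** We have $\mathsf E|\bar\ell_N-\theta(P)|\le N^{-1/2}$, so the upper bounds follow from Theorem 1. For (34), let $N\to\infty$ and then $\gamma\to0$.

For the lower bounds, use the priors of Theorem 2. Integrate the inequality $|\widehat\theta_N-\theta_0|+|\widehat\theta_N-\theta_1|\ge|\theta_1-\theta_0|$ against the minimum of the two mixture laws. Properties 1 and 2 give
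$$R_N(\mathcal P^\circ)\ge\big(\tfrac12-o(1)\big)|\theta_1-\theta_0|-o(N^{-1/2}). \tag{35}$$
With the last assertion of Theorem 2, this proves the lower bound in (34).

In view of (35) and property 3, it remains to show that $R_N(\mathcal P^\circ)\ge cN^{-1/2}$. Let $X$ be uniform. Independently of $X$, let $Y$ equal zero with probability $t\le1/2$ and be uniform on $\mathbb Y$ otherwise. This law belongs to $\mathcal P^\circ$, and $\theta=(1-t)m(m+1)/k^2$.

For $t=1/4$ and $t=1/4+N^{-1/2}/4$, the values of $\theta$ differ by at least $N^{-1/2}/18$. The Kullback–Leibler divergence of the second sample law from the first is at most that of the corresponding Bernoulli samples, which is at most $1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. The argument used for (35) now gives the required bound. □

**Remark 3.** The constant in (34) is $1/(4a)$ times the Favard constant $\pi^2/8$ for functions with bounded second derivative [1]. It enters both bounds through (9). We have not determined the exact constant when the third term of (33) does not dominate, or when cells of probability below $1/N$ are allowed.
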